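# Revisiting Exact Recovery for the Element-Based Tensor Nuclear Norm: A Corrected Guarantee With a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu et al. stated that the multi-mode element-based tensor nuclear norm recovers an incoherent $d$th-order tensor from random entries, for all orthogonal transforms, under a sample bound with one logarithm and universal constants. We show that this statement is false, so it cannot be proved at full strength. Under the same incoherence conditions, we prove that it holds once the sample bound is multiplied by $d\kappa$. Here $\kappa$ measures the coherence of the transforms and equals one for identity and Hadamard transforms. Counterexamples show that the factor $d$ is necessary and that $\kappa$ cannot be replaced by a smaller power. The proof processes one sample at a time and clips the residual before each step. It uses one second-order Taylor estimate and the matrix Freedman inequality. For $d=2$, it gives the optimal $O(\mu rn\log n)$ bound for incoherent matrix completion without the trace combinatorics or U-statistics of the recent proofs.**

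***Index Terms*—High-order tensor, low-rank tensor completion, element-based tensor nuclear norm, exact recovery guarantee, clipped iteration.**

## I. Introduction

Tensor completion asks for a multiway array when only some of its entries are known. A common approach transforms the array, as in the tensor singular value decomposition (t-SVD) [1], and minimizes the sum of the nuclear norms of the resulting slices [2]. Liu et al. [3] apply this construction to each pair of consecutive modes of a $d$th-order tensor. The average of the $d$ norms is their multi-mode element-based tensor nuclear norm (METNN).

Their main result [3, Theorem 4] asserts that, for any fixed orthogonal transforms, METNN minimization recovers a $\mu$-incoherent tensor with high probability from

$$m\ge \frac{c_3\mu}{d}\sum_{k=1}^d r_k\,n_k^{(1)}\log\big(n_k^{(1)}M_k\big)\tag{1}$$

random entries. Here $c_3$ is a universal constant. In mode $k$ there are $M_k$ slices, their ranks add up to $r_k$, and their longer side is $n_k^{(1)}$.

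A simple proof faces two obstacles. First, the assertion is false in this generality. Second, even the case $d=2$ is the optimal sample bound for matrix completion, which was established only in late 2026 [4], [5]. Both of those proofs expand a dual certificate into terms of increasing degree and estimate high moments of each term.

We avoid the expansion by clipping. Each correction to the certificate is forced into a fixed convex set, so the quantities that control its spectral norm are bounded by construction. It remains to show that clipping does not stall the iteration, and this needs only a mean and a variance. The paper makes three contributions:

1) We give a clipped one-sample iteration whose analysis yields both the optimality and the uniqueness of the true tensor.
2) For all real orthogonal transforms, and under the incoherence conditions of [3], we prove the guarantee with $c_3=2^{15}d\kappa$, where $\kappa$ is the largest of the transform coherences in Definition 3. This is the bound claimed in [3] whenever $d$ and $\kappa$ are bounded.
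3) We show that neither factor can be dropped. In particular, for a suitable orthogonal transform, METNN fails on a large third-order all-ones tensor even when 99% of the entries are observed.

Section II discusses earlier work, and Section III fixes the notation. Section IV introduces the iteration. Section V states the recovery guarantee, Section VI gives the counterexamples, and Section VII concludes. The proofs are in the appendices, of which A–D form the complete recovery proof.

## II. Related Work

The relevant guarantees fall into two groups, those for matrices and those for t-SVD models.

- For matrices, Candès and Recht [6] introduced the dual certificate analysis, and Candès and Tao [7] proved the lower bound of order $\mu rn\log n$. Gross [8] and Recht [9] built certificates by golfing, which corrects a residual with successive independent batches. Chen [10] tracked the entries, rows, and columns of the residual and obtained $O(\mu rn\log^2n)$. Ding and Chen [11] reduced one logarithm to $\log(2\mu r)$. Hariri [4] removed that factor with a Neumann series, trace moments, and cumulants. Yan et al. [5] removed it with U-statistics and a noncommutative Rosenthal inequality. Theirs is the simplest earlier proof known to us.

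- For tensors, Zhang and Aeron [2] and Lu et al. [12] studied the Fourier transform. Song et al. [13] stated a single-logarithm multi-rank bound for every unitary transform, which is the third-order, single-mode counterpart of (1). Ge et al. [14] treated general linear transforms, with transform-dependent factors and a squared logarithm.

Several of our ingredients are borrowed. Residual correction comes from golfing [8], and the use of entry, row, and column norms comes from [10]. One-sample updates are in the spirit of the randomized Kaczmarz method [15], and clipping is a standard device in stochastic optimization. Hyperbolic cosine potentials come from online balancing [16], [17]. To our knowledge, the new step is to clip the golfing residual locally and to measure its progress by such a potential.

## III. Notations and Preliminaries

Table I collects the notation. Tensors are real and of size $n_1\times\cdots\times n_d$ with $d\ge2$. Mode indices are read modulo $d$, and logarithms are natural. Orthogonal matrices $\boldsymbol T_l\in\mathbb R^{n_l\times n_l}$ and a target tensor $\mathcal X^*$ are fixed before sampling.

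**TABLE I. Notation**

| Notation | Meaning |
|---|---|
| $N$, $M_k$ | $n_1\cdots n_d$ and $N/(n_kn_{k+1})$ |
| $n_k^{(1)}$, $n_k^{(2)}$ | The larger and the smaller of $n_k,n_{k+1}$ |
| $\dot n$ | $\max_k n_k^{(1)}M_k$, so that $\dot n\le N\le\dot n^2$ |
| $\mathcal E_\omega$ | The standard basis tensor with index $\omega$ |
| $\mathcal Z_G$ | The restriction of $\mathcal Z$ to an index set $G$ |
| $\lVert\cdot\rVert_1$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_\infty$ | Entrywise $\ell_1$, $\ell_2$, and $\ell_\infty$ norms |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_*$ | Spectral and nuclear norms of a matrix |
| $\mathbf 1$, $\circ$ | The all-ones vector and the outer product |

For a given mode $k$, write an index as $\omega=(i,j,t)\in[n_k]\times[n_{k+1}]\times[M_k]$, where $t$ collects the remaining modes. Let $\boldsymbol W=\bigotimes_{l\ne k,k+1}\boldsymbol T_l$, with $\boldsymbol W=1$ if $d=2$. The transformed slices of $\mathcal Z$ and their block diagonal matrix are

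$$\hat{\mathcal Z}^{(s)}=\sum_t W_{ts}\,\mathcal Z(:,:,t),\qquad \overline{\mathcal Z}=\operatorname{diag}\big(\hat{\mathcal Z}^{(1)},\dots,\hat{\mathcal Z}^{(M_k)}\big).\tag{2}$$

The map $\mathcal Z\mapsto\overline{\mathcal Z}$ preserves inner products.

*Definition 1 (Element-based tensor nuclear norms [3]):* Set

$$\|\mathcal Z\|_{\mathrm{ETNN}_k}=\|\overline{\mathcal Z}\|_*,\qquad \|\mathcal Z\|_{\mathrm{METNN}}=\frac1d\sum_{k=1}^d\|\mathcal Z\|_{\mathrm{ETNN}_k}.\tag{3}$$

In [3], each slice is also multiplied by $\boldsymbol T_k^\top$ and $\boldsymbol T_{k+1}$, which leaves its singular values unchanged.

Let $\boldsymbol U_s\boldsymbol\Sigma_s\boldsymbol V_s^\top$ be the compact SVD of the $s$th transformed slice of $\mathcal X^*$. Put $\boldsymbol P_s=\boldsymbol U_s\boldsymbol U_s^\top$ and $\boldsymbol Q_s=\boldsymbol V_s\boldsymbol V_s^\top$. The sum of the slice ranks is $r_k$, which is written $\sum_iR(k,i)$ in [3].

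*Definition 2 (Tensor incoherence conditions [3]):* The tensor $\mathcal X^*$ is $\mu$-incoherent, with $\mu\ge1$, if for every mode $k$ and all $i,j,t$,

$$\sum_sW_{ts}^2(\boldsymbol P_s)_{ii}\le\frac{\mu r_k}{n_kM_k},\qquad \sum_sW_{ts}^2(\boldsymbol Q_s)_{jj}\le\frac{\mu r_k}{n_{k+1}M_k}.\tag{4}$$

*Remark 1:* These are conditions (28)–(29) of [3], written slice by slice. As in [13], we read the singular factors there as skinny and transposed, since square factors would make both left sides equal to one. Padding the factors to a common width only strengthens the hypothesis, and our counterexamples satisfy that version too.

*Definition 3 (Transform coherence):* For an orthogonal matrix $\boldsymbol T$, let $w$ be the least integer such that $\boldsymbol T$ is block diagonal with $w\times w$ blocks. A single block is allowed. Define

$$\kappa(\boldsymbol T)=w\max_{t,s}T_{ts}^2,\qquad \kappa_k=\prod_{l\ne k,k+1}\kappa(\boldsymbol T_l),\qquad\kappa=\max_k\kappa_k.$$

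We always have $1\le\kappa(\boldsymbol T_l)\le n_l$. The value is $1$ for identity and normalized Hadamard matrices, and at most $2$ for the orthogonal discrete cosine transform.

In mode $k$, define the sign tensor $\mathcal S$ and the orthogonal projection $\mathscr P$ by

$$\hat{\mathcal S}^{(s)}=\boldsymbol U_s\boldsymbol V_s^\top,\qquad \widehat{\mathscr P\mathcal Z}^{(s)}=\boldsymbol P_s\hat{\mathcal Z}^{(s)}(\boldsymbol I-\boldsymbol Q_s)+\hat{\mathcal Z}^{(s)}\boldsymbol Q_s.\tag{5}$$

Let $\mathscr P^\perp$ be the complementary projection. The usual subgradient inequality [6] is

$$\|\mathcal X^*+\mathcal H\|_{\mathrm{ETNN}_k}\ge\|\mathcal X^*\|_{\mathrm{ETNN}_k}+\langle\mathcal S,\mathcal H\rangle+\|\mathscr P^\perp\mathcal H\|_{\mathrm{ETNN}_k}.\tag{6}$$

To see this, add to $\overline{\mathcal S}$ the polar factor of $\overline{\mathscr P^\perp\mathcal H}$. The two matrices have orthogonal row spaces and orthogonal column spaces, so their sum has spectral norm at most one. Pairing it with $\overline{\mathcal X^*+\mathcal H}$ gives (6).

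The recovery proof uses one external result.

*Matrix Freedman inequality [18, Corollary 1.3]:* Let $\boldsymbol X_1,\dots,\boldsymbol X_J$ be martingale differences of size $d_1\times d_2$, and let $\mathbb E_{\ell-1}$ denote expectation given the past. Suppose that, almost surely, $\|\boldsymbol X_\ell\|\le R$ for all $\ell$, and both $\|\sum_\ell\mathbb E_{\ell-1}\boldsymbol X_\ell\boldsymbol X_\ell^\top\|$ and $\|\sum_\ell\mathbb E_{\ell-1}\boldsymbol X_\ell^\top\boldsymbol X_\ell\|$ are at most $\sigma^2$. Then, for $u>0$,

$$\mathbb P\Big\{\Big\|\sum_\ell\boldsymbol X_\ell\Big\|\ge u\Big\}\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).\tag{7}$$

## IV. Clipped One-Sample Iteration

In this section we fix a mode $k$ and a nonzero $\mu$-incoherent tensor $\mathcal X^*$. By Definition 3, $[M_k]$ splits into blocks $B$ of equal size such that $W_{ts}=0$ unless $t$ and $s$ share a block. Moreover, $\kappa_k=|B|\gamma^2$, where $\gamma=\max_{t,s}|W_{ts}|$. Put

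$$\lambda=\frac{|B|\,\mu r_k}{n_k^{(2)}M_k},\qquad a=\gamma\lambda,\qquad \tau=N\gamma^2\lambda=\kappa_k\mu r_kn_k^{(1)}\ge1.\tag{8}$$

*Definition 4 (Groups and admissible tensors):* A *group* $G$ is one of the following index sets, with the indicated radius $b_G$:

- a singleton $\{\omega\}$, with $b_G=a$;
- a row group $\{i\}\times[n_{k+1}]\times B$, with $b_G=\sqrt\lambda$;
- a column group $[n_k]\times\{j\}\times B$, with $b_G=\sqrt\lambda$.

The three kinds are counted separately, so each index lies in exactly three groups. A tensor $\mathcal C$ is *admissible* if $\|\mathcal C_G\|_F\le b_G$ for every group $G$.

The first lemma contains all the tensor algebra that we need.

*Lemma 1:* Let $\mathcal C$ be admissible and let $\omega$ be a uniformly random index. Put $\mathcal Y=N\mathcal C_\omega\mathcal E_\omega$, so that $\mathbb E\mathcal Y=\mathcal C$. Then:

1) $\mathcal S$ is admissible. If $\tau\le N$, then so is $a\mathcal E_{\omega'}$ for every index $\omega'$.
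2) $\mathbb E\|\mathscr P\mathcal Y\|_F^2\le2\tau\|\mathcal C\|_F^2$, and every group satisfies $\|(\mathscr P\mathcal Y)_G\|_F\le2\tau b_G$ and $\mathbb E\|(\mathscr P\mathcal Y)_G\|_F^2\le2\tau b_G^2$.
3) Each of $\|\overline{\mathcal Y}\|$, $\|\mathbb E\,\overline{\mathcal Y}\,\overline{\mathcal Y}^\top\|$, and $\|\mathbb E\,\overline{\mathcal Y}^\top\overline{\mathcal Y}\|$ is at most $\tau$.

Appendix A proves Lemma 1.

*Definition 5 (Clipped step):* Given a tensor $\mathcal Z$, define its loads $x_G$ and its clipped version $\mathcal C$ by

$$x_G=\frac{\|\mathcal Z_G\|_F}{b_G},\qquad y_\omega=\max_{G\ni\omega}x_G,\qquad \mathcal C_\omega=\frac{\mathcal Z_\omega}{\max(1,y_\omega)}.\tag{9}$$

Draw a uniform index $\omega$ and put $\mathcal Y=N\mathcal C_\omega\mathcal E_\omega$. The clipped step replaces $\mathcal Z$ by

$$\mathcal Z^+=\mathcal Z-\eta\mathcal D,\qquad \eta=\frac1{54\tau},$$

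where

$$\mathcal D=\mathcal C+\mathscr P(\mathcal Y-\mathcal C)=\mathcal Y-\mathscr P^\perp(\mathcal Y-\mathcal C).\tag{10}$$

*Remark 2:* The tensor $\mathcal C$ is admissible whatever $\mathcal Z$ is, because each entry in $G$ is divided by at least $\max(1,x_G)$. The first form in (10) shows that $\mathbb E\mathcal D=\mathcal C$. The second shows that $\mathcal D$ is supported on the sampled entry, up to a centered error in the range of $\mathscr P^\perp$.

*Lemma 2:* Define the potential $\Psi(\mathcal Z)=\sum_Gb_G^2(\cosh x_G-1)$. For every $\mathcal Z$,

$$\mathbb E\,\Psi(\mathcal Z^+)\le(1-\eta/6)\,\Psi(\mathcal Z).\tag{11}$$

Appendix B proves Lemma 2.

This estimate explains the single logarithm. Start from $L$ times an admissible tensor, with $L$ of order $\log N$. The potential is then at most $3e^LNa^2$, so $O(\tau L)$ steps make it negligible. By (7), the errors accumulated in these steps have spectral norm at most $L/3$ with high probability. Dividing by $L$ gives the next lemma.

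*Lemma 3:* Let $N\ge2$ and $L=25\log N$. Let $\Omega$ be a uniformly random set of $m\ge649\,\tau L$ indices, and fix an admissible tensor $\mathcal A$. With probability at least $1-3N^{-4}$, every $\mathcal H$ with $\mathcal H_\Omega=0$ satisfies

$$|\langle\mathcal A,\mathcal H\rangle|\le\frac13\|\mathscr P^\perp\mathcal H\|_{\mathrm{ETNN}_k}+\frac a2\|\mathcal H\|_\infty.\tag{12}$$

Appendix C proves Lemma 3.

## V. Tensor Exact Recovery Guarantee Based on the Clipped Iteration

### A. Low-Rank Tensor Completion Model

The model of [3] is

$$\min_{\mathcal X}\ \|\mathcal X\|_{\mathrm{METNN}}\quad\text{s.t.}\quad\mathcal X_\Omega=\mathcal X^*_\Omega.\tag{13}$$

There, $\Omega$ is a Bernoulli sample with $|\Omega|=m$. Given its size, such a sample is a uniformly random set of $m$ indices.

Theorem 4 of [3] claims that (1) and (4) make $\mathcal X^*$ the unique solution of (13) with probability at least $1-c_1\dot n^{-c_2}$, for universal constants $c_1,c_2,c_3>0$. The exponent is printed without its minus sign. We restore the sign, since the claim is otherwise vacuous.

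### B. Exact Recovery Guarantee

*Theorem 1:* Let $\boldsymbol T_1,\dots,\boldsymbol T_d$ be real orthogonal matrices, let $\mathcal X^*$ satisfy (4), and let $\Omega$ be a uniformly random set of $m$ indices. If

$$m\ge2^{15}\mu\max_{k\in[d]}\ \kappa_k\,r_k\,n_k^{(1)}\log\big(n_k^{(1)}M_k\big),\tag{14}$$

then $\mathcal X^*$ is the unique solution of (13) with probability at least $1-6dN^{-3}$. In particular, this holds under (1) with $c_3=2^{15}d\kappa$.

Appendix D proves Theorem 1.

*Remark 3:* If every $n_k\ge2$, then $d\le N$, so the success probability is at least $1-6\dot n^{-2}$. For $d=2$ we have $\kappa=1$. Theorem 1 then says that nuclear norm minimization recovers a $\mu$-incoherent $n_1\times n_2$ matrix of rank $r$ from $2^{15}\mu rn\log n$ entries, where $n=\max(n_1,n_2)$.

*Remark 4:* One may instead read $m$ as the expected size $\rho N$ of a Bernoulli sample. Suppose that $\mathcal X^*\ne0$ and that $\rho N$ is at least twice the right side of (14). By the scalar Chernoff bound, $|\Omega|\ge\rho N/2$ except with probability $e^{-\rho N/8}\le N^{-3}$. Theorem 1 then applies conditionally on $|\Omega|$.

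## VI. Counterexamples

Each example below refutes Theorem 4 of [3] on its own. Both hold for a uniformly random set of $m$ indices and for Bernoulli sampling with $\rho=m/N$.

### A. Dependence on the Transform

*Theorem 2:* Let $M\ge n\ge2$ and $K\ge2$ be integers, and let $\mathcal X^*$ be the $n\times n\times M$ all-ones tensor. Suppose that $\rho=m/N$ satisfies $1\le\rho n\le M/(100K^2)$. Take $\boldsymbol T_1=\boldsymbol T_2=\boldsymbol I$. There is an orthogonal $\boldsymbol T_3$, depending only on $M$ and $K$, such that:

1) $\mathcal X^*$ satisfies (4) with $\mu=2$, and $r_kn_k^{(1)}\le N/n$ in every mode.
2) With probability at least $1-n^2\rho^K-1/n$, the tensor $\mathcal X^*$ is not a solution of (13).

Appendix E proves Theorem 2.

By part 1, condition (1) holds as soon as $\rho\ge2c_3(\log N)/n$. Fix any $\theta\in(0,1)$ and take $M=n^2$, $K=\lceil\log^2n\rceil$, and $m=\lfloor\theta N\rfloor$. For every $c_3$, condition (1) holds when $n$ is large, yet recovery fails with probability tending to one.

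For a cubic example, take $M=n$, $K=\lceil\log n\rceil$, and $m=\lfloor N/(100K^2)\rfloor$. Recovery again fails with probability tending to one. Since $\kappa\le n$ here, $\kappa_k$ in (14) cannot be replaced by $C\kappa_k^{1-\varepsilon}$ for any fixed $C$ and $\varepsilon\in(0,1]$.

### B. Dependence on the Order

*Theorem 3:* Fix $d\ge3$ and $c_3>0$. There are $d$th-order tensors with $\dot n\to\infty$, transforms with $\kappa=1$, and sample sizes $m$ such that (4) and (1) hold with $\mu=4$, while $\mathcal X^*$ fails to solve (13) with probability at least $\dot n^{-34c_3/d}$.

Appendix F proves Theorem 3.

A failure bound $c_1\dot n^{-c_2}$ therefore forces $c_3\ge c_2d/34$. This is why (14) has a maximum over the modes where (1) has an average.

### C. Discussion

*1) Comparison of proofs:* Table II compares our argument with the two single-logarithm proofs known to us, both of which concern matrices. Ours has no batches, no expansion by degree, and no choice of moment orders. Inequality (7) is the martingale form of the matrix Bernstein inequality behind the squared-logarithm proofs [9], [10]. The saving of a logarithm comes from Lemma 2.

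**TABLE II. Ingredients of the Single-Logarithm Proofs**

| | Hariri [4] | Yan et al. [5] | This paper |
|---|---|---|---|
| Construction | Neumann series | U-statistics, rebatched for each degree | One repeated step |
| Moments computed | Orders up to about $\log n$ | Orders up to about $\log n$ | First and second |
| Main estimate | Partitions, cumulants, and a cycle bound | Iterated noncommutative Rosenthal inequality | Taylor's theorem, then (7) |
| Uniqueness | Second trace estimate | Matrix Chernoff bound | Lemma 3 again |

*2) Scope of the counterexamples:* They address the statement of [3, Theorem 4]. We have not examined its supplementary proof, and the examples say nothing about the experiments in [3], where the transforms are learned from the data. In Theorem 2 the mode-1 norm decreases on its own, so the example also applies to the guarantee for arbitrary unitary transforms stated in the arXiv version of [13].

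## VII. Conclusion

The METNN recovery guarantee does not hold with constants independent of the transforms and the order. For incoherent tensors and real orthogonal transforms, it holds with $c_3=2^{15}d\kappa$, and neither factor can be omitted. The proof rests on a single contraction estimate for a clipped residual. Its case $d=2$ is a short proof of the optimal sample bound for incoherent matrix completion.

## Appendix A: Proof of Lemma 1

Write $\nu=\gamma^2\lambda=\tau/N$, so that $a=\sqrt{\nu\lambda}$. Each diagonal block of $\boldsymbol W$ is orthogonal. Summing (4) over $t\in B$ therefore gives

$$\sum_{s\in B}(\boldsymbol P_s)_{ii}\le\lambda,\qquad\sum_{s\in B}(\boldsymbol Q_s)_{jj}\le\lambda.\tag{15}$$

For the same reason, a row group $G=\{i'\}\times[n_{k+1}]\times B$ satisfies

$$\|\mathcal Z_G\|_F^2=\sum_{s\in B}\|\boldsymbol e_{i'}^\top\hat{\mathcal Z}^{(s)}\|_2^2.\tag{16}$$

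Column groups are handled symmetrically throughout.

*Part 1.* By (15) and (16), $\|\mathcal S_G\|_F^2\le\lambda$ for row groups. For $t\in B$, the Cauchy–Schwarz inequality gives

$$|\mathcal S_{ijt}|\le\gamma\sum_{s\in B}\sqrt{(\boldsymbol P_s)_{ii}(\boldsymbol Q_s)_{jj}}\le\gamma\lambda=a.$$

If $\tau\le N$, then $a\le\sqrt\lambda$, so $a\mathcal E_{\omega'}$ is admissible.

*Part 2.* For $\omega=(i,j,t)$, the slices of $\mathcal E_\omega$ are $W_{ts}\boldsymbol e_i\boldsymbol e_j^\top$. Hence

$$\|\mathscr P\mathcal E_\omega\|_F^2\le\sum_sW_{ts}^2\big((\boldsymbol P_s)_{ii}+(\boldsymbol Q_s)_{jj}\big)\le2\nu.\tag{17}$$

This gives $\mathbb E\|\mathscr P\mathcal Y\|_F^2=N\sum_\omega\mathcal C_\omega^2\|\mathscr P\mathcal E_\omega\|_F^2\le2\tau\|\mathcal C\|_F^2$.

Let $G=\{\omega'\}$. By (17), $|(\mathscr P\mathcal Y)_{\omega'}|\le Na\,|\langle\mathscr P\mathcal E_\omega,\mathscr P\mathcal E_{\omega'}\rangle|\le2\tau a$. Also,

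$$\mathbb E(\mathscr P\mathcal Y)_{\omega'}^2\le Na^2\sum_\omega\langle\mathcal E_\omega,\mathscr P\mathcal E_{\omega'}\rangle^2\le2\tau a^2.$$

Now let $G=\{i'\}\times[n_{k+1}]\times B$. By (17), $\|(\mathscr P\mathcal Y)_G\|_F\le Na\sqrt{2\nu}\le2\tau\sqrt\lambda$. The tensor $\mathscr P\mathcal E_{ijt}$ vanishes on $G$ unless $t\in B$. In that case, (5), (15), and (16) give

$$\|(\mathscr P\mathcal E_{ijt})_G\|_F^2\le\beta_i:=\gamma^2\sum_{s\in B}(\boldsymbol P_s)_{i'i}^2+\nu\,\delta_{ii'}.$$

Since $\sum_i(\boldsymbol P_s)_{i'i}^2=(\boldsymbol P_s)_{i'i'}$, we have $\sum_i\beta_i\le2\nu$. Consequently,

$$\mathbb E\|(\mathscr P\mathcal Y)_G\|_F^2\le N\sum_i\beta_i\sum_j\sum_{t\in B}\mathcal C_{ijt}^2\le2\tau\lambda.$$

*Part 3.* We have $\|\overline{\mathcal Y}\|\le Na\gamma=\tau$. The matrix $\mathbb E\,\overline{\mathcal Y}\,\overline{\mathcal Y}^\top$ is diagonal. Its entry for slice $s$ and row $i$ is $N\sum_{j,t}W_{ts}^2\mathcal C_{ijt}^2\le N\gamma^2\lambda=\tau$. The other product is bounded in the same way. ∎

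## Appendix B: Proof of Lemma 2

Let $g(x)=(\cosh x-1)/x^2$, with all quotients at zero defined by continuity. Its power series shows that $g$ increases on $[0,\infty)$ from $g(0)=1/2$. Since $\Psi(\mathcal Z)=\sum_\omega\mathcal Z_\omega^2\sum_{G\ni\omega}g(x_G)$, we have

$$\frac32\|\mathcal Z\|_F^2\le\Psi(\mathcal Z)\le3\sum_\omega\mathcal Z_\omega^2\,g(y_\omega).\tag{18}$$

The function $\boldsymbol z\mapsto b^2\cosh(\|\boldsymbol z\|_2/b)$ is smooth. With $x=\|\boldsymbol z\|_2/b$, its gradient is $\boldsymbol z\sinh(x)/x$. Its Hessian has eigenvalues $\cosh x$ and $\sinh(x)/x\le\cosh x$.

*First-order term.* For each index, keep only the group with the largest load. This gives

$$\langle\nabla\Psi(\mathcal Z),\mathcal C\rangle\ge\sum_\omega\mathcal Z_\omega^2\frac{\sinh y_\omega}{y_\omega\max(1,y_\omega)}\ge\sum_\omega\mathcal Z_\omega^2\,g(y_\omega)\ge\frac13\Psi(\mathcal Z).\tag{19}$$

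The middle inequality holds because $(\cosh y-1)/\sinh y=\tanh(y/2)\le\min(1,y)$.

*Second-order term.* By (10), $\mathcal D=\mathcal C+\mathscr P\mathcal Y-\mathbb E\mathscr P\mathcal Y$. Part 2 of Lemma 1 and $\tau\ge1$ give

$$\|\mathcal D_G\|_F\le5\tau b_G,\qquad\mathbb E\|\mathcal D_G\|_F^2\le3\tau b_G^2,\qquad\mathbb E\|\mathcal D\|_F^2\le3\tau\|\mathcal C\|_F^2\le2\tau\Psi(\mathcal Z).$$

The last step uses $\|\mathcal C\|_F\le\|\mathcal Z\|_F$ and (18). Write $\cosh x_G=(\cosh x_G-1)+1$ and recall that each index lies in three groups. Then

$$\sum_G\cosh(x_G)\,\mathbb E\|\mathcal D_G\|_F^2\le3\tau\Psi(\mathcal Z)+3\,\mathbb E\|\mathcal D\|_F^2\le9\tau\Psi(\mathcal Z).\tag{20}$$

*Taylor's theorem.* Along the segment from $\mathcal Z$ to $\mathcal Z^+$, each load changes by at most $5\eta\tau<1/2$. Its hyperbolic cosine therefore grows by a factor less than $2$, and

$$\Psi(\mathcal Z^+)\le\Psi(\mathcal Z)-\eta\langle\nabla\Psi(\mathcal Z),\mathcal D\rangle+\eta^2\sum_G\cosh(x_G)\|\mathcal D_G\|_F^2.$$

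Take expectations and use $\mathbb E\mathcal D=\mathcal C$, (19), and (20). The resulting factor is $1-\eta/3+9\tau\eta^2=1-\eta/6$. ∎

## Appendix C: Proof of Lemma 3

Let $J=\lceil648\tau L\rceil\le649\tau L\le m$. Generate $\Omega$ by drawing $J$ independent uniform indices and completing them uniformly at random to a set of size $m$. By symmetry, this set is uniform.

Start from $\mathcal Z_0=L\mathcal A$ and take $J$ clipped steps with these draws. Let $\mathcal C_\ell$ and $\mathcal Y_\ell$ be the tensors used in step $\ell$, and put $\mathcal M=\sum_{\ell=1}^J(\mathcal Y_\ell-\mathcal C_\ell)$. Summing the second form of (10) gives

$$L\mathcal A=\mathcal Z_J+\eta\sum_\ell\mathcal Y_\ell-\eta\mathscr P^\perp\mathcal M.$$

Each $\mathcal Y_\ell$ is supported on $\Omega$. Hence, whenever $\mathcal H_\Omega=0$,

$$L|\langle\mathcal A,\mathcal H\rangle|\le\|\mathcal Z_J\|_1\|\mathcal H\|_\infty+\eta\|\overline{\mathcal M}\|\,\|\mathscr P^\perp\mathcal H\|_{\mathrm{ETNN}_k}.\tag{21}$$

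*The residual.* The loads of $\mathcal Z_0$ are at most $L$, so (18) gives $\Psi(\mathcal Z_0)\le3g(L)L^2Na^2\le3e^LNa^2$. Since $\eta J/6\ge2L$, Lemma 2 and (18) give

$$\mathbb E\|\mathcal Z_J\|_1^2\le\tfrac23N\,\mathbb E\Psi(\mathcal Z_J)\le2N^2a^2e^{-L}.$$

By Markov's inequality, $\|\mathcal Z_J\|_1\le La/2$ except with probability $8N^2e^{-L}/L^2\le N^{-4}$.

*The accumulated error.* Each $\mathcal C_\ell$ is admissible and is determined by the earlier draws. By part 3 of Lemma 1, the martingale differences $\overline{\mathcal Y_\ell}-\overline{\mathcal C_\ell}$ satisfy the hypotheses of (7) with $R=2\tau$ and $\sigma^2=649\tau^2L\ge J\tau$. Here we use that centering decreases second moments in the semidefinite order. The dimensions add up to $(n_k+n_{k+1})M_k\le2N$. Taking $u=L/(3\eta)=18\tau L$ gives

$$\mathbb P\big\{\eta\|\overline{\mathcal M}\|\ge L/3\big\}\le2Ne^{-162L/661}\le2Ne^{-L/5}=2N^{-4}.$$

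Outside these two events, (21) gives (12). ∎

## Appendix D: Proof of Theorem 1

The cases $\mathcal X^*=0$ and $N=1$ are trivial. Otherwise, fix a mode $k$. Since $N\le(n_k^{(1)}M_k)^2$ and $649\cdot50<2^{15}$, condition (14) implies $m\ge649\tau L$. In particular, $\tau\le m\le N$.

Apply Lemma 3 to $\mathcal S$ and to the $N$ tensors $a\mathcal E_\omega$, which are admissible by Lemma 1. All $N+1$ conclusions hold except with probability $6N^{-3}$.

On this event, let $\mathcal H_\Omega=0$ and write $\Delta=\|\mathscr P^\perp\mathcal H\|_{\mathrm{ETNN}_k}$. Choosing $\omega$ at a largest entry of $|\mathcal H|$ in (12) gives $a\|\mathcal H\|_\infty\le\frac23\Delta$. Then (12) for $\mathcal S$ gives $|\langle\mathcal S,\mathcal H\rangle|\le\frac23\Delta$. By (6),

$$\|\mathcal X^*+\mathcal H\|_{\mathrm{ETNN}_k}-\|\mathcal X^*\|_{\mathrm{ETNN}_k}\ge\frac\Delta3\ge\frac a2\|\mathcal H\|_\infty.$$

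Take a union bound over $k$. With probability at least $1-6dN^{-3}$, every nonzero feasible perturbation strictly increases all $d$ norms, and hence their average.

Finally, a sum of nonnegative terms is at least its largest term. Thus (1) with $c_3=2^{15}d\kappa$ implies (14). ∎

## Appendix E: Proof of Theorem 2

Both counterexamples use the following consequence of (2) and (3):

$$\|\boldsymbol v_1\circ\cdots\circ\boldsymbol v_d\|_{\mathrm{ETNN}_k}=\|\boldsymbol v_k\|_2\|\boldsymbol v_{k+1}\|_2\prod_{l\ne k,k+1}\|\boldsymbol T_l^\top\boldsymbol v_l\|_1.\tag{22}$$

*The transform.* Let $V\subset\mathbb R^M$ consist of the vectors supported on $[K]$ whose entries sum to zero. Then $V^\perp$ has dimension $M'=M-K+1>M/2$. It contains the unit vectors

$$\boldsymbol f=\frac{\boldsymbol e_1+\dots+\boldsymbol e_K}{\sqrt K},\qquad\boldsymbol u=\frac{\mathbf 1}{\sqrt M},$$

whose inner product is $\sqrt{K/M}$.

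In $\mathbb R^{M'}$, the inner product of $\boldsymbol f'=\mathbf 1/\sqrt{M'}$ with an entrywise positive unit vector takes every value in $(1/\sqrt{M'},1]$. This interval contains $\sqrt{K/M}$, because $KM'-M=(K-1)(M-K)>0$. Hence $V^\perp$ has an orthonormal basis in which $\boldsymbol f$ has coordinates $\boldsymbol f'$ and $\boldsymbol u$ has positive coordinates. Let the columns of $\boldsymbol T_3$ be this basis, followed by an orthonormal basis of $V$.

The first $M'$ entries of $\boldsymbol T_3^\top\mathbf 1$ are positive, and the others vanish. Since $\boldsymbol e_1-\boldsymbol f/\sqrt K\in V$, the first $M'$ entries of $\boldsymbol T_3^\top\boldsymbol e_1$ equal $1/\sqrt{KM'}$. Its other entries have $\ell_1$ norm at most $\sqrt K$. Thus, for small $\varepsilon>0$,

$$\|\boldsymbol T_3^\top(\mathbf 1-\varepsilon\boldsymbol e_1)\|_1\le\|\boldsymbol T_3^\top\mathbf 1\|_1-\varepsilon\big(\sqrt{M'/K}-\sqrt K\big).\tag{23}$$

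*Incoherence.* In every mode, each slice (2) of $\mathcal X^*$ is a multiple of an all-ones matrix. The left sides of (4) are therefore at most $1/n_k$ and $1/n_{k+1}$. This remains true if zero slices are padded with constant singular vectors. We have $r_1=M'>M_1/2$, $r_2=M_2$, and $r_3=M_3$. Hence (4) holds with $\mu=2$, and $r_kn_k^{(1)}\le N/n_k^{(2)}=N/n$.

*A likely event.* Let $m_1$ be the number of observed indices of the form $(i,j,1)$. Its mean is $\rho n^2\ge n$, and its variance is at most its mean. By Chebyshev's inequality, $m_1\le2\rho n^2$ except with probability $1/n$. Except with probability $n^2\rho^K$, every pair $(i,j)$ has an unobserved index $(i,j,t)$ with $t\le K$. Assume both properties, and let $t(i,j)$ be the least such $t$.

*A descent direction.* The tensor $\mathcal H=-\sum_{i,j}\mathcal E_{i,j,t(i,j)}$ vanishes on $\Omega$, and

$$\mathcal X^*+\varepsilon\mathcal H=\mathbf 1\circ\mathbf 1\circ(\mathbf 1-\varepsilon\boldsymbol e_1)+\varepsilon\mathcal B,\qquad\mathcal B=\sum_{i,j}\boldsymbol e_i\circ\boldsymbol e_j\circ(\boldsymbol e_1-\boldsymbol e_{t(i,j)}).$$

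Here $\|\mathcal B\|_F^2=2m_1\le4\rho n^2$, and all mode-3 fibers of $\mathcal B$ lie in $V$. In mode 1, $\mathcal B$ therefore has at most $K$ nonzero transformed slices, each of rank at most $n$. In modes 2 and 3, it has $n$ slices, each of rank at most $K$. So in every mode,

$$\|\mathcal B\|_{\mathrm{ETNN}_k}\le\sqrt{nK}\,\|\mathcal B\|_F\le2n\sqrt{K\rho n}.$$

By (22), replacing the last factor $\mathbf 1$ by $\mathbf 1-\varepsilon\boldsymbol e_1$ does not increase the norms in modes 2 and 3. Using (22) and (23) in mode 1, we obtain

$$3\big(\|\mathcal X^*+\varepsilon\mathcal H\|_{\mathrm{METNN}}-\|\mathcal X^*\|_{\mathrm{METNN}}\big)\le\frac{\varepsilon n}{\sqrt K}\Big(K+6K\sqrt{\rho n}-\sqrt{M'}\Big).$$

The right side is negative, because $\rho n\ge1$ and $M'>50K^2\rho n$. ∎

## Appendix F: Proof of Theorem 3

We adapt the missed-row argument of [7].

*The tensor.* Let $h$ be the power of two with $d^2n^2<h\le2d^2n^2$. Take $n_1=n_2=n$ and $n_3=\dots=n_d=h$. Let $\boldsymbol T_1=\boldsymbol T_2=\boldsymbol I$, and let every other transform be the normalized Sylvester–Hadamard matrix $\boldsymbol T$. Then $\kappa=1$, $\boldsymbol T^\top\boldsymbol e_1=\mathbf 1/\sqrt h$, and $\boldsymbol T^\top\mathbf 1=\sqrt h\,\boldsymbol e_1$. With $\boldsymbol v=\mathbf 1+\boldsymbol e_1\in\mathbb R^h$, put

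$$\mathcal X^*=\mathbf 1\circ\mathbf 1\circ\boldsymbol v\circ\cdots\circ\boldsymbol v,\qquad\mathcal H=-\boldsymbol e_1\circ\mathbf 1\circ\boldsymbol e_1\circ\cdots\circ\boldsymbol e_1.$$

The vector $\boldsymbol T^\top\boldsymbol v$ is positive, so all slices of $\mathcal X^*$ have rank one and $r_k=M_k$. Since $\|\boldsymbol v\|_\infty^2/\|\boldsymbol v\|_2^2\le4/h$, condition (4) holds with $\mu=4$. Moreover,

$$\sum_kr_kn_k^{(1)}=\sum_k\frac N{n_k^{(2)}}\le N\Big(\frac3n+\frac dh\Big)\le\frac{4N}n.$$

Thus $m=\lceil16c_3N(\log N)/(dn)\rceil$ satisfies (1), and $m/N\to0$ as $n\to\infty$.

*A descent direction.* The mode-1 slices of $\mathcal X^*+\varepsilon\mathcal H$ have the form $(\alpha_s\mathbf 1-\varepsilon M_1^{-1/2}\boldsymbol e_1)\mathbf 1^\top$ with $\alpha_s>0$. The nuclear norm of each has derivative $-M_1^{-1/2}$ at $\varepsilon=0$. The mode-1 norm therefore has derivative $-\sqrt{M_1}=-h^{(d-2)/2}$.

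For $k\ne1$, the pair $\{k,k+1\}$ contains one of the modes $3,\dots,d$. Hence (22) gives $\|\mathcal H\|_{\mathrm{ETNN}_k}\le nh^{(d-3)/2}$. Since $(d-1)n<\sqrt h$, adding $\varepsilon\mathcal H$ strictly decreases the METNN for small $\varepsilon>0$.

*The failure probability.* It follows that $\mathcal X^*$ is not a solution whenever $\Omega$ misses the $n$ nonzero entries of $\mathcal H$. In either sampling model, this has probability

$$\exp\big(-(1+o(1))\,nm/N\big)=N^{-(16+o(1))c_3/d}.$$

For large $n$, this is at least $N^{-17c_3/d}\ge\dot n^{-34c_3/d}$. ∎
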